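\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Why are Power Indices Equivalent to Expected Values?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power indices, such as the Shapley and Banzhaf values, are used to attribute a model's prediction to its features. Barcel\'o, Cominetti and Morgado proved that, for independent features, every cardinality-based index that gives positive weight to the empty coalition is polynomially equivalent to the expected value of the model. We derive both directions of this theorem from one identity with a proof of a few lines. After expanding the expected value around the instance being explained, one reduction multiplies the coefficients of a polynomial by known numbers, and the other divides by the same numbers. The hypotheses and the numbers of oracle calls are unchanged. The argument also applies to interaction indices, and to some indices that give no weight to the empty coalition.
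\end{abstract}

\section{Introduction}

\paragraph{Feature attribution methods.}
One way to explain a prediction is to give each feature a score for its part in the outcome. The best-known scores treat the features as players in a cooperative game. Their definitions involve exponentially many coalitions, so it matters which models allow them to be computed quickly. For a large family of scores, Barcel\'o, Cominetti and Morgado \cite{BCM} showed that these are exactly the models whose expected values can be computed quickly. This paper gives a simpler proof of their theorem.

\paragraph{Power indices.}
We work in the setting of \cite{BCM}. The features are indexed by $N=\{1,\ldots,n\}$, and a model is a map $F:\Omega\to\RR$, computable in polynomial time, on a product $\Omega=\Omega_1\times\cdots\times\Omega_n$ of finite sets. Let $Y$ be a random element of $\Omega$ whose coordinates $Y_i$ are independent with laws $p_i$. Let $e\in\Omega$ be the instance to be explained, and let $\delta_i$ be the point mass at $e_i$. Fixing the features in $S\subseteq N$ at their values in $e$ gives the expectation
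$$\EE[F|S]\ \triangleq\ \sum_{\omega\in\Omega}F(\omega)\prod_{i\in S}\delta_i(\omega_i)\prod_{i\notin S}p_i(\omega_i),$$
and we write $\EE[F]$ when $S=\emptyset$. A {\em simple} power index, also called a semivalue \cite{DNW}, is specified by weights $q_0,\ldots,q_{n-1}\geq 0$ with $\sum_j\binom{n-1}{j}q_j=1$. It gives the feature $a\in N$ the score
$$I(a;F)\ \triangleq\sum_{S\subseteq N\setminus\{a\}}q_{|S|}\,m(a;S),
\qquad m(a;S)\ \triangleq\ \EE[F|S\cup\{a\}]-\EE[F|S].$$
The weights $q_j=j!\,(n-1-j)!/n!$ give the Shapley value, or SHAP score, and the weights $q_j=2^{1-n}$ give the Banzhaf value.

\paragraph{Previous results.}
Van den Broeck, Lykov, Schleich and Suciu \cite{VLSS} proved that SHAP scores and expected values are polynomially equivalent. The device of mixing each $p_i$ with $\delta_i$ and interpolating in the mixing parameter comes from their work. Karmakar, Monet, Senellart and Bressan \cite{KMSB} obtained related equivalences for expected Shapley and Banzhaf scores of Boolean functions, the latter under closure assumptions on the class of functions. The main theorem of \cite{BCM} covers simple indices in general and has two parts:
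\begin{itemize}
\item Any simple index $I(a;F)$ can be obtained from $2n$ expected values of $F$ under product distributions \cite[Theorem 2]{BCM}.
\item If $q_0>0$, then $\EE[F]$ can be obtained from the indices of all features under $n$ product distributions \cite[Theorem 4]{BCM}.
\end{itemize}

\paragraph{Context.}
The second part is the harder one, and the proof in \cite{BCM} is the only earlier proof of it that we know. That proof takes the sums $\sum_{|S|=\ell}\EE[F|S]$ as unknowns. A generating-function lemma and the rearrangement of a fourfold sum lead to a linear system for them, whose entries are values of auxiliary polynomials $P_\ell$. The system is singular, so one unknown is removed. A binomial identity then determines the degrees of the $P_\ell$, and a Vandermonde-type argument shows that the remaining system is invertible. With a different choice of unknowns, all these steps can be dropped.

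\paragraph{Results on simple power indices.}
Conditioning and mixing both move the distribution toward $e$, so we expand the expected value around $e$. Conditioning then deletes terms of the expansion, and mixing rescales them. Neither operation combines different terms. The outcome is Lemma~\ref{lem:main}, which expresses the index under mixing parameter $t$ as
$$\sum_{k=1}^n r_k\,D_k(a)\,t^k.$$
Here $D_k(a)$ does not depend on the weights, while $r_k$ depends only on the weights and satisfies $r_k\geq q_0$.
\begin{itemize}
\item {\em From expected values to indices:} interpolate, then multiply by $r_k$ (Theorem~\ref{thm:direct}).
\item {\em From indices to expected values:} interpolate, then divide by $r_k$ (Theorem~\ref{thm:converse}).
\end{itemize}
The same proof shows that certain indices with $q_0=0$ are also equivalent to expected values (Theorem~\ref{thm:zero}), a possibility left open in \cite[Section 5]{BCM}.

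The expansion itself is classical. It is a multilinear extension in the sense of Owen \cite{Owen}, and its coefficients are the Harsanyi dividends \cite{Har} of the dual game $S\mapsto F(e)-\EE[F|N\setminus S]$; see also the co-M\"obius transform in \cite{GMR}. At $t=1$, Lemma~\ref{lem:main} is the known expression of a semivalue through dividends grouped by size, as given by Fried \cite[Theorem 3.1]{Fried}, applied to this dual game with the weights reversed. Heidari, Li and Rabusseau \cite{HLR} compute indices by interpolating a multilinear function along a diagonal, and relate this to M\"obius coefficients. The oracle queries in our converse reduction are those of \cite{BCM}. Our contribution is the observation that in the dual dividends these queries decouple, degree by degree.

\paragraph{Results on interaction power indices.}
The expansion also gives a short proof of the reduction for sets of features in \cite[Theorem 6]{BCM}, with the same number of expected values.

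\paragraph{Organization of the paper.}
Section~\ref{sec:simple} treats simple indices. Lemma~\ref{lem:main} and Theorems~\ref{thm:direct} and~\ref{thm:converse} there form the complete proof of the main theorem, and use no outside result other than univariate polynomial interpolation. Section~\ref{sec:inter} treats interaction indices, and Section~\ref{sec:final} concludes.

\paragraph{Notations.}
We write $S^c=N\setminus S$. The laws $p_i$ are given as tables, and the weights $q_j$ are given or computable in polynomial time. As in \cite{BCM}, a reduction keeps $F$ fixed and may query its oracle under any product distribution. Running time counts arithmetic operations. For rational data, the interpolations and explicit sums below also take time polynomial in the bit size of the data and of the oracle's answers.

\section{Cardinality-based indices}
\label{sec:simple}

For $x\in[0,1]^n$, give the $i$th feature the law $(1-x_i)\,\delta_i+x_i\,p_i$, keeping the features independent. The expected value of $F$ becomes
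\begin{equation}\label{eq:f}
f(x)\ =\ \sum_{\omega\in\Omega}F(\omega)\prod_{i=1}^n\big((1-x_i)\,\delta_i(\omega_i)+x_i\,p_i(\omega_i)\big).
\end{equation}
This polynomial has degree at most one in each variable, and its constant term is $F(e)$. Hence there are unique reals $d_T$ such that
\begin{equation}\label{eq:expansion}
f(x)\ =\ F(e)-\sum_{\emptyset\neq T\subseteq N}d_T\prod_{i\in T}x_i.
\end{equation}
The individual $d_T$ are never computed. For $a\in N$ and $1\leq k\leq n$, set
$$D_k(a)\ \triangleq\sum_{T\ni a,\ |T|=k}d_T,
\qquad\qquad
r_k\ \triangleq\ \sum_{j=0}^{n-k}\binom{n-k}{j}\,q_j.$$
For $t\in[0,1]$, we write $\EE_t$, $m^t$ and $I^t$ for the quantities $\EE$, $m$ and $I$ computed with the laws $(1-t)\,\delta_i+t\,p_i$ in place of $p_i$. The original distribution corresponds to $t=1$.

\begin{lemma}\label{lem:main}
For every simple power index, every $a\in N$ and every $t\in[0,1]$,
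$$I^t(a;F)\ =\ \sum_{k=1}^n r_k\,D_k(a)\,t^k.$$
\end{lemma}

\begin{proof}
By \eqref{eq:f}, $\EE_t[F|S]$ is the value of $f$ at the point with $x_i=0$ on $S$ and $x_i=t$ elsewhere. So \eqref{eq:expansion} gives
\begin{equation}\label{eq:cond}
\EE_t[F|S]\ =\ F(e)-\sum_{\emptyset\neq T\subseteq S^c}d_T\,t^{|T|}.
\end{equation}
Adding a feature $a\notin S$ to $S$ deletes exactly the terms with $a\in T$, and therefore
\begin{equation}\label{eq:marginal}
m^t(a;S)\ =\sum_{T:\ a\in T\subseteq S^c}d_T\,t^{|T|}.
\end{equation}
Multiply by $q_{|S|}$ and sum over $S\subseteq\{a\}^c$. The term of a set $T\ni a$ receives the total weight $\sum_{S\subseteq T^c}q_{|S|}=r_{|T|}$.
\end{proof}

From now on, fix any distinct $t_1,\ldots,t_n\in(0,1]$, for instance $t_j=j/n$. If a polynomial of degree at most $n$ vanishes at $0$, interpolation recovers its coefficients in polynomial time from its values at these points.

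\subsection{From expected values to power indices}

For this direction we read the numbers $D_k(a)$ from the marginal contribution to the empty coalition.

\begin{theorem}[{\cite[Theorem 2]{BCM}}]\label{thm:direct}
For every simple power index and every $a\in N$, the value $I(a;F)$ can be computed in polynomial time from the expected values of $F$ under $2n$ product distributions.
\end{theorem}

\begin{proof}
Taking $S=\emptyset$ in \eqref{eq:marginal} gives
$$\EE_t[F|\{a\}]-\EE_t[F]\ =\ \sum_{k=1}^nD_k(a)\,t^k.$$
Both terms on the left are expected values of $F$ under product distributions. Evaluate them at $t_1,\ldots,t_n$ and interpolate to find the $D_k(a)$. By Lemma~\ref{lem:main} with $t=1$, we have $I(a;F)=\sum_k r_k\,D_k(a)$.
\end{proof}

\subsection{From power indices to expected values}

For the converse we read the same numbers from the index.

\begin{theorem}[{\cite[Theorem 4]{BCM}}]\label{thm:converse}
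For every simple power index with $q_0>0$, the value $\EE[F]$ can be computed in polynomial time from the indices $I^t(a;F)$ with $a\in N$ and $t\in\{t_1,\ldots,t_n\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, interpolation yields the products $r_k\,D_k(a)$. Since $r_k\geq q_0>0$, division yields the $D_k(a)$. Now put $x=(1,\ldots,1)$ in \eqref{eq:expansion}. A set $T$ of size $k$ contributes to $D_k(a)$ for exactly $k$ features $a$, so
\begin{equation}\label{eq:recover}
\EE[F]\ =\ F(e)-\sum_{a=1}^n\sum_{k=1}^n\frac{D_k(a)}{k}.
\end{equation}
One evaluation of the model supplies $F(e)$.
\end{proof}

This completes the proof of the main theorem.

\medskip
\noindent{\sc Remark.}
In \cite{BCM} the mixtures are written as $(z\,\delta_i+p_i)/(1+z)$, which is the substitution $t=1/(1+z)$. Theorem~\ref{thm:converse} therefore uses exactly the queries of the original statement, for any choice of $n$ distinct $z\geq0$. The leading coefficient of $P_{n-k}$ calculated there equals $-k\,r_k$ for $1\leq k\leq n$. Its two factors are the two numbers by which we divide. \qed

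\begin{example}
The number $r_k$ is the probability that a coalition $S\subseteq\{a\}^c$, drawn with probability $q_{|S|}$, misses a given set $T\ni a$ of size $k$. This gives its value for the usual indices.
\begin{itemize}
\item[(a)] {\em Shapley value.} Here $S$ is the set of predecessors of $a$ in a uniformly random order. It misses $T$ when $a$ comes first in $T$, so $r_k=1/k$. Thus \eqref{eq:recover} is the efficiency property of the Shapley value.
\item[(b)] {\em Binomial and Banzhaf values.} If $q_j=\theta^j(1-\theta)^{n-1-j}$ with $0<\theta<1$, each other feature joins $S$ independently with probability $\theta$, so $r_k=(1-\theta)^{k-1}$. For the Banzhaf value this is $2^{1-k}$.
\item[(c)] {\em Dictatorial value.} If $q_0=1$, then $S$ is empty and every $r_k$ equals $1$. This is the index evaluated in the proof of Theorem~\ref{thm:direct}.
\item[(d)] {\em Marginal value.} If $q_{n-1}=1$, then $r_1=1$ and all other $r_k$ vanish, so the queries $I^t(a;F)$ reveal only $D_1(a)$. \qed
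\end{itemize}
\end{example}

The hypothesis $q_0>0$ served only to avoid dividing by zero. It can be weakened when the instance is part of the input to the index oracle.

\begin{theorem}\label{thm:zero}
Consider a simple power index with $q_j>0$, let $B\subseteq N$ have size $j$, and put $M=\prod_{i\in B}|\Omega_i|$. Then $\EE[F]$ can be computed from $n^2M$ values of the index for $F$, at suitable instances and product distributions, in time polynomial in $M$ and the input size.
\end{theorem}

\begin{proof}
Suppose first that $p_i=\delta_i$ for all $i\in B$. Then \eqref{eq:f} does not depend on the variables indexed by $B$, so it has degree at most $n-j$, and $D_k(a)=0$ for $k>n-j$. For $k\leq n-j$ we have $r_k\geq q_j>0$. Hence the proof of Theorem~\ref{thm:converse} still finds every $D_k(a)$, and then $\EE[F]$, from $n^2$ indices.

In general, independence gives
$$\EE[F]\ =\ \sum_{v}\PP(Y_B=v)\,\EE[F(v,Y_{B^c})],$$
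where $v$ runs over the $M$ assignments to $B$. Each expectation on the right falls under the first case when the instance is taken to be $(v,e_{B^c})$.
\end{proof}

For fixed $j$, the number $M$ is polynomial in the input size. For example, the index with $q_1=1/(n-1)$ and all other weights zero is polynomially equivalent to the expected value.

\section{Interaction indices}
\label{sec:inter}

Let $A\subseteq N$ have size $h\geq1$. A {\em simple interaction index} scores $A$ by
$$I(A;F)\ \triangleq\sum_{S\subseteq A^c}q(|S|,h)\,m(A;S),
\qquad
m(A;S)\ \triangleq\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\EE[F|S\cup B],$$
where the given weights $q(|S|,h)$ form a probability distribution on the subsets of $A^c$. The case $h=1$ is a simple power index, so Theorem~\ref{thm:converse} recovers expected values from these indices whenever $q(0,1)>0$. The other direction follows from \eqref{eq:cond}.

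\begin{theorem}[{\cite[Theorem 6]{BCM}}]\label{thm:inter}
A simple interaction index $I(A;F)$ with $|A|=h$ can be computed in polynomial time from the expected values of $F$ under $(h+1)(n-h+1)$ product distributions.
\end{theorem}

\begin{proof}
Substitute \eqref{eq:cond}, with $t=1$, into $m(A;S)$. The terms $F(e)$ cancel. For nonempty $T\subseteq S^c$, the coefficient of $-d_T$ is $\sum_{B\subseteq A\setminus T}(-1)^{|A\setminus B|}$, which is $(-1)^h$ if $A\subseteq T$ and $0$ otherwise. Summing over $S$ as in Lemma~\ref{lem:main}, we get
$$I(A;F)\ =\ (-1)^{h+1}\sum_{k=h}^nD_k(A)\sum_{j=0}^{n-k}\binom{n-k}{j}\,q(j,h),
\qquad D_k(A)\ \triangleq\sum_{T\supseteq A,\ |T|=k}d_T.$$
Now set $x_i=s$ on $A$ and $x_i=t$ on $A^c$. By \eqref{eq:expansion}, $f$ becomes a polynomial of degree at most $h$ in $s$ and at most $n-h$ in $t$, whose coefficient of $s^ht^{k-h}$ is $-D_k(A)$. Its values on an $(h+1)\times(n-h+1)$ grid in $[0,1]^2$ are expected values of $F$ under product distributions. Interpolating in one variable and then in the other recovers all its coefficients.
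\end{proof}

\section{Final remarks}
\label{sec:final}

Along the mixtures that lead from the instance $e$ to the given distribution, all simple indices of a feature are the same polynomial, up to known factors on its coefficients. Since $\min_k r_k=r_n=q_0$, the condition $q_0>0$ of Barcel\'o, Cominetti and Morgado says precisely that none of these factors vanishes. Theorem~\ref{thm:zero} shows that a bounded number of vanishing factors can be compensated by changing the instance. We do not settle their broader question of characterizing all indices that are equivalent to expected values.

\begin{thebibliography}{9}

\bibitem{BCM}
P.~Barcel\'o, R.~Cominetti and M.~Morgado.
When is the computation of a feature attribution method tractable?
arXiv:2501.02356, 2025.

\bibitem{DNW}
P.~Dubey, A.~Neyman and R.~J.~Weber.
Value theory without efficiency.
{\em Mathematics of Operations Research}, 6(1):122--128, 1981.

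\bibitem{Fried}
M.~Fried.
What semivalues cannot see: the information content of anonymous marginal values.
arXiv:2607.07013, 2026.

\bibitem{GMR}
M.~Grabisch, J.-L.~Marichal and M.~Roubens.
Equivalent representations of set functions.
{\em Mathematics of Operations Research}, 25(2):157--178, 2000.

\bibitem{Har}
J.~C.~Harsanyi.
A simplified bargaining model for the $n$-person cooperative game.
{\em International Economic Review}, 4(2):194--220, 1963.

\bibitem{HLR}
F.~Heidari, C.~Li and G.~Rabusseau.
Tractable Shapley values and interactions via tensor networks.
In {\em AISTATS}, 2026. arXiv:2510.22138.

\bibitem{KMSB}
P.~Karmakar, M.~Monet, P.~Senellart and S.~Bressan.
Expected Shapley-like scores of Boolean functions: complexity and applications to probabilistic databases.
arXiv:2401.06493, 2024.

\bibitem{Owen}
G.~Owen.
Multilinear extensions of games.
{\em Management Science}, 18(5):P64--P79, 1972.

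\bibitem{VLSS}
G.~Van den Broeck, A.~Lykov, M.~Schleich and D.~Suciu.
On the tractability of SHAP explanations.
{\em Journal of Artificial Intelligence Research}, 74:851--886, 2022.

\end{thebibliography}

\end{document}
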